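\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,a4wide}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\ba}{\boldsymbol{a}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Range of validity of a transition probability formula]{Exact range of validity of a transition probability formula for the ancestral process under multinomial resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the genealogy of $N$ particles with positive weights under multinomial resampling. A classical formula expresses its transition probabilities through the offspring counts. Rubenthaler showed that the assumption behind this formula fails in a two-state model, for selected parameters and large $N$. We prove that, in any model and for every $N\geq4$, the formula holds if and only if fitness is not inherited. The restriction $N\geq4$ is necessary. We then prove that no function of the offspring counts of all generations gives the transition probabilities in every model, even asymptotically and up to a constant factor. Finally, we consider models, depending on $N$, whose offspring counts over $T$ generations are asymptotically neutral in total variation. Their whole population can descend from one particle, with probability tending to one, if and only if $T/N^{1/3}\to\infty$.
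\end{abstract}

\maketitle

\section{Introduction}

\subsection{Description of the problem}

An interacting particle system of genetic type alternates selection and mutation. Such systems are the basis of sequential Monte Carlo methods \cite{DM}, and they are also Wright--Fisher models in which the weight of a particle is its fitness. Selection gives each particle a parent, so a sample from the last generation has a genealogical tree. The simplest record of a selection step is the list of the numbers of children of the particles. This paper is about what these offspring counts say about the tree.

When the counts of different generations are independent and children are assigned to parents at random, a formula of M\"ohle \cite{M} gives the transition probabilities of the genealogy in terms of the counts. It was applied to sequential Monte Carlo in \cite{KJJS20}, without the independence assumption. Rubenthaler \cite{R} observed that the argument requires an ancestral line to choose its parent in proportion to the counts. In a two-state model, he bounded from below the $\liminf$, as $N\to\infty$, of the ratio between the true and the predicted probability of one such choice. For suitable parameters his bound is about $1.04$.

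Koskela, Jenkins, Johansen and Span\`o \cite{KJJS24} then reworked their convergence theorem, conditioning on the positions of the particles instead of the counts. They name inherited fitness as the cause of the failure, referring to the example of \cite{R}. To our knowledge, it has not been determined which models satisfy the formula, nor whether another function of the counts could replace it. We answer both questions for multinomial resampling with positive potentials.

\begin{itemize}
\item Theorem \ref{th:limit} replaces the lower bound of \cite{R} by the exact limit, for any state space, any kernel, and potentials bounded above and away from zero.
\item Theorem \ref{th:iff} shows that \emph{every} model with inherited fitness is a counterexample to the transition formula itself, for \emph{every} $N\geq4$, with a sample of at most three particles. It needs no bound, moment or mixing condition. The numbers four and three are optimal.
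\item Theorem \ref{th:none} shows that no function of the counts is asymptotically correct up to a constant factor in all models. Two states and two selection steps suffice for this.
\item Theorem \ref{th:cubic} measures how much coalescence can hide behind counts that are asymptotically neutral, when the model may depend on $N$. Over $T$ generations, $2\log_2N\leq T=o(N)$, the formula predicts that a fraction $T/N$ of the pairs coalesce. The true fraction is $o(T^3/N)$ in probability, and this is sharp. Complete coalescence with probability tending to one is possible exactly when $T/N^{1/3}\to\infty$.
\end{itemize}

\subsection{Description of the mathematical model}

A \emph{model} consists of a horizon $T$, a measurable space $E$, a probability measure $\mu$ on $E$, Markov kernels $K_t$ on $E$ and measurable potentials $g_t:E\to(0,\infty)$, $1\leq t\leq T$. This is the setting of \cite{R}, because dependence on $t$ can be removed by including time in the state. Generations are numbered backwards, so the first one is $T$ and the last one is $0$.

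The positions $X_T^{(1)},\dots,X_T^{(N)}$ are i.i.d.\ with law $\mu$. For $t=T,\dots,1$, we set
\[
w_t^{(i)}=\frac{g_t(X_t^{(i)})}{\sum_{j=1}^Ng_t(X_t^{(j)})}\,.
\]
We draw the parents $\ba_t=(a_t^{(1)},\dots,a_t^{(N)})$ independently according to these weights, and then the positions $X_{t-1}^{(i)}\sim K_t(X_t^{(a_t^{(i)})},\cdot)$ independently. The offspring counts are $\bn_t=(\nu_t^{(i)})_{i\leq N}$, where $\nu_t^{(i)}=\#\{j:a_t^{(j)}=i\}$. The model is \emph{neutral} if the potentials are constant.

Upper bounds on the time to the most recent common ancestor of such a system are given in \cite{JMR}. In quantitative genetics, the idea that an inherited advantage accumulates over generations, and so changes the coalescence rate beyond what one generation suggests, goes back to Robertson \cite{Ro}; see also \cite{SC}. Our proof of Theorem \ref{th:cubic} borrows two tools from uniformity testing: the collision statistic, and the second moment method for mixtures (see \cite{P}). Lemma \ref{lem:speed} is a finite population form of the known principle that the standard deviation of fitness limits the speed of selection (see for instance \cite{HNYYI}).

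Section \ref{sec:formula} recalls the formula and gives two definitions. Section \ref{sec:main} contains the theorems and their proofs, and the technical lemmas are in Section \ref{sec:app}. We write $[n]=\{1,\dots,n\}$ and $(x)_b=x(x-1)\cdots(x-b+1)$. The number of blocks of a partition $\xi$ is $|\xi|$, and $\Delta_n$ is the partition of $[n]$ into singletons. We set $\mu_T=\mu$ and $\mu_{t-1}=\mu_tK_t$. The $\sigma$-field $\F_t$ is generated by the positions at times $s\geq t$ and the vectors $\ba_s$, $s>t$.

\section{The genealogical process and its transition formula}\label{sec:formula}

Fix $n\leq N$ and call \emph{leaves} the particles $1,\dots,n$ of generation $0$. Let $G_t$ be the partition of $[n]$ that groups the leaves according to their ancestor in generation $t$. Suppose that the blocks of $\eta$ are unions of $b_1,\dots,b_{|\eta|}$ blocks of $\xi$. For a count vector $\bn$, put
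\[
p_{\xi,\eta}(\bn)=\frac1{(N)_{|\xi|}}\sum_{k_1,\dots,k_{|\eta|}\text{ distinct}}(\nu^{(k_1)})_{b_1}\cdots(\nu^{(k_{|\eta|})})_{b_{|\eta|}}\,,
\]
and put $p_{\xi,\eta}=0$ for all other $\eta$. The transition formula of \cite{M,KJJS20} is the identity
\begin{equation}\label{eq:formula}
\p(G_t=\eta\mid G_{t-1}=\xi,\bn_t)=p_{\xi,\eta}(\bn_t)\,.
\end{equation}
For two lines, it says that the probability of merging is
\[
c(\bn_t)=\frac1{(N)_2}\sum_{k=1}^N(\nu_t^{(k)})_2\,.
\]

The right-hand side of \eqref{eq:formula} has a simple meaning. Fix a parent vector $\ba$ with counts $\bn$, attach distinct labels in $[N]$ to the blocks of $\xi$, and merge the blocks whose labels have the same parent. Then $p_{\xi,\eta}(\bn)$ is the proportion of labellings that produce $\eta$. Equivalently, it is the probability of producing $\eta$ when the labelling is fixed and $\ba$ is uniform given its counts. Since $\ba_t$ is always uniform given $\bn_t$, the formula always holds at $t=1$.

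\begin{defn}
For $2\leq t\leq T$, let $\Lambda_t(x)$ be the law of $g_{t-1}(Y)$ when $Y\sim K_t(x,\cdot)$. \emph{Fitness is not inherited} if, for each such $t$, the law $\Lambda_t(x)$ is the same for $\mu_t$-almost every $x$. Otherwise \emph{fitness is inherited}.
\end{defn}

\begin{defn}
Take one model for each $N$, with horizon $T=T_N$. This sequence is \emph{count-neutral} if the total variation distance between the law of $(\bn_1,\dots,\bn_T)$ and its law in the neutral model tends to $0$ as $N\to\infty$.
\end{defn}

Finally, let $D_i$ be the number of descendants in generation $0$ of particle $i$ of generation $T$. The fraction of pairs that have coalesced is
\[
H=\frac1{(N)_2}\sum_{i=1}^N(D_i)_2\,.
\]
Thus $H=1$ means that the whole of generation $0$ descends from one particle. For $n=2$, exchangeability gives $\p(|G_T|=1\mid\bn_1,\dots,\bn_T)=\E(H\mid\bn_1,\dots,\bn_T)$.

\section{Counterexamples}\label{sec:main}

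\subsection{The case of three particles}\label{sec:three}

Let $E=\{a,b\}$, $T=2$, $\mu(\{a\})=\alpha\in(0,1)$ and $K_t(x,\cdot)=\delta_x$. Let $g_2$ take the values $p_a,p_b$ at $a,b$, and let $g_1$ take the values $A\neq B$. Fitness is inherited. The model of \cite{R} is the case $(A,B)=(p_a,p_b)$.

Take $N=3$ and $t=2$. The formula is trivial unless $\bn_2$ is a permutation of $(2,1,0)$, and by symmetry we may work on the event $\ba_2=(1,1,2)$. Write $w_i=w_1^{(i)}$, so that $w_1=w_2$. There is nothing to check if $|\xi|=1$. If $|\xi|=3$, all labellings of the ancestors have the same conditional probability $w_1w_2w_3$, and the formula holds. If $|\xi|=2$, the conditional probability that $G_1=\xi$ with set of ancestors $\{i,j\}$ is $2w_iw_j$ for $n=2$, and
\[
w_i^2w_j+w_iw_j^2=w_iw_j-w_1w_2w_3
\]
for $n=3$. So \eqref{eq:formula} holds for all $n,\xi,\eta$ if and only if $\E(w_1w_2-w_1w_3\,;\,\ba_2=(1,1,2))=0$.

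Only the cases $(X_2^{(1)},X_2^{(2)})=(a,b)$ and $(b,a)$ contribute. Their probabilities, jointly with $\ba_2=(1,1,2)$, are in the ratio $p_a:p_b$. The condition is therefore
\begin{equation}\label{eq:three}
\frac{p_aA}{(2A+B)^2}=\frac{p_bB}{(A+2B)^2}\,.
\end{equation}
It is satisfied by $(p_a,p_b,A,B)=(25,32,2,1)$. Hence inherited fitness does not by itself rule out the formula.

\subsection{Idea of the counterexamples}

With three particles, two terms of opposite signs can cancel. With more particles, there are count vectors containing two families of equal size. Once the normalisation of the weights is written as a gamma integral, a suitable combination of the errors in \eqref{eq:formula} becomes the integral of a square. It vanishes only if the fitness of a child has the same law for all parents.

The exponent $1/3$ has the following heuristic explanation. Suppose that the relative fitness has standard deviation $\sigma$ in each generation. The counts of $T$ generations carry an amount of information of order $NT\sigma^4$ against neutrality. Meanwhile, the square root of the frequency of one family can grow by an amount of order $\sigma$ per generation. So $H$ can reach the order $(T\sigma)^4=(NT\sigma^4)\,T^3/N$.

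\subsection{Main results}

We begin with the quantity studied in \cite{R}. Set $f_k(x)=e^{-x}x^k/k!$.

\begin{thm}\label{th:limit}
Fix a model with $T=2$ and potentials bounded above and away from zero. Let $X\sim\mu$, $Y\sim K_2(X,\cdot)$, $q=g_2(X)/\mu(g_2)$ and $q'=g_1(Y)/\E(qg_1(Y))$. For all $k\geq1$ and $m\geq0$,
\[
\lim_{N\to\infty}\frac Nk\,\p(a_2^{(1)}=1\mid\nu_2^{(1)}=k,\nu_1^{(1)}=m)=\frac{\E(f_k(q)f_m(q'))}{\E(f_k(q))\,\E(qf_m(q'))}\,.
\]
\end{thm}

In the model of \cite{R}, with $k=m=2$, the numerator is a sum of two positive terms. The lower bound proved there is the contribution of $X=a$.

\begin{proof}
Given $\F_2$, the $X_1^{(j)}$ are i.i.d. By Chebyshev's inequality and the law of large numbers, $N^{-1}\sum_ju(X_1^{(j)})\to\E(qu(Y))$ in probability for every bounded measurable $u$. Put $\beta_j=\p(\nu_1^{(j)}=m\mid\F_1)$ and $\beta(y)=f_m(g_1(y)/\E(qg_1(Y)))$. The Poisson approximation of a binomial probability is uniform for bounded means, so $\max_j|\beta_j-\beta(X_1^{(j)})|\to0$ in probability. Likewise, with $\Omega=\{\nu_2^{(1)}=k\}$, we have $\p(\Omega\mid\F_2)-f_k(g_2(X_2^{(1)})/\mu(g_2))\to0$ in probability. The labels of generation $1$ are exchangeable, and bounded convergence gives
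\begin{align*}
N\p(a_2^{(1)}=1,\Omega,\nu_1^{(1)}=m)&=\E\Big(\1_\Omega\sum_{j:\,a_2^{(j)}=1}\beta_j\Big)\\
&=k\,\E\big(\1_\Omega\,K_2\beta(X_2^{(1)})\big)+o(1)\longrightarrow k\,\E(f_k(q)f_m(q'))\,,\\
\p(\Omega,\nu_1^{(1)}=m)&=\E\Big(\1_\Omega\,\frac1N\sum_j\beta_j\Big)\longrightarrow\E(f_k(q))\,\E(qf_m(q'))\,.\qedhere
\end{align*}
\end{proof}

We now turn to the formula itself, at a fixed population size.

\begin{thm}\label{th:iff}
Fix $N\geq4$ and any model with $T\geq2$. The following are equivalent.
\begin{enumerate}
\item[(i)] Fitness is not inherited.
\item[(ii)] For all $n\leq N$, $t$ and $\eta$, $\p(G_t=\eta\mid G_0,\dots,G_{t-1},\bn_1,\dots,\bn_T)=p_{G_{t-1},\eta}(\bn_t)$.
\item[(iii)] Formula \eqref{eq:formula} holds for $n\in\{2,3\}$, $\xi=\Delta_n$, and all $t$ and $\eta$.
\end{enumerate}
If $N$ is composite, it is enough to require (iii) for $n=2$.
\end{thm}

\begin{proof}
\emph{Preliminaries.} Prescribe the values of $\ba_T,\dots,\ba_{t+1}$. On this event, the law of the positions has a positive density, a product of weights, with respect to the law of the mutation chain run along the prescribed forest. Summing over forests shows that the law of $X_t^{(i)}$ is absolutely continuous with respect to $\mu_t$. The forest in which $a_s^{(i)}=i$ for all $i$ and $s$ shows that
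\begin{equation}\label{eq:ac}
\mu_t\otimes\mu_t\ll\operatorname{Law}(X_t^{(1)},X_t^{(2)})\,.
\end{equation}
If $\Lambda_s$ is $\mu_s$-a.e.\ constant, the first fact implies that the weights of generation $s-1$ are independent of $(\F_s,\ba_s)$. In that case
\begin{equation}\label{eq:indep}
\ba_{s-1}\text{ is independent of }(\F_s,\ba_s)\,.
\end{equation}

\emph{(i) implies (ii) and (iii).} By \eqref{eq:indep}, the vectors $\ba_1,\dots,\ba_T$ are independent. Given all the counts and $\ba_1,\dots,\ba_{t-1}$, the labels of the ancestors in generation $t-1$ are known, and $\ba_t$ is uniform among the vectors with counts $\bn_t$. This gives (ii), and (iii) follows from (ii) by averaging.

\emph{(iii) implies (i).} We argue by induction on $t\geq2$, assuming that $\Lambda_s$ is a.e.\ constant for $2\leq s<t$. By \eqref{eq:indep}, $(\ba_1,\dots,\ba_{t-2})$ is independent of $(\F_{t-1},\ba_{t-1})$. So, for distinct $i_1,\dots,i_n$, the probability given $\F_{t-1}$ that the leaves have the ancestors $i_1,\dots,i_n$ in generation $t-1$ is
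\[
\p(G_{t-2}=\Delta_n)\,w_{t-1}^{(i_1)}\cdots w_{t-1}^{(i_n)}\,,
\]
and the first factor is positive. Fix a count vector $\bn$ and a parent vector $\ba$ with these counts. For $I\subset[N]$ of size $n$, set
\[
m(I)=\E\Big(\prod_{i\in I}w_{t-1}^{(i)}\,;\,\ba_t=\ba\Big)\,.
\]
By exchangeability, $\p(G_{t-1}=\Delta_n,G_t=\eta,\bn_t=\bn)$ is the sum of $m(\{i_1,\dots,i_n\})$ over the labellings that produce $\eta$, times a positive factor independent of $\eta$. Thus \eqref{eq:formula} implies that
\begin{equation}\label{eq:average}
\text{the average of $m$ over the labellings that produce $\eta$ does not depend on $\eta$,}
\end{equation}
among the partitions $\eta$ that can be produced.

Write $x_k=X_t^{(k)}$ and $W=\prod_k(w_t^{(k)})^{\nu^{(k)}}=\p(\ba_t=\ba\mid\F_t)$. For $s>0$, define
\[
\varphi_s(x)=\int e^{-sy}\,\Lambda_t(x)(dy)\,,\qquad r_s(x)=-\partial_s\log\varphi_s(x)\,,\qquad\Pi_s=\prod_k\varphi_s(x_k)^{\nu^{(k)}}.
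\]
These quantities are positive and finite. We apply the identity
\begin{equation}\label{eq:gamma}
S^{-n}=\int_0^\infty\frac{s^{n-1}}{(n-1)!}\,e^{-sS}\,ds
\end{equation}
to the total fitness $S$ of generation $t-1$. The children are independent given $(\F_t,\ba_t)$, so
\begin{equation}\label{eq:m}
m(I)=\E\Big(W\int_0^\infty\frac{s^{n-1}}{(n-1)!}\,\Pi_s\prod_{i\in I}r_s(x_{a^{(i)}})\,ds\Big)\,.
\end{equation}
The integrand is positive and $m(I)\leq1$, which justifies the uses of Fubini's theorem below. By \eqref{eq:m}, $m(I)$ depends only on the list of the parents of the elements of $I$, and we write $m_{kl}$ or $m_{jkl}$ accordingly. It is unchanged when two parents with the same count are exchanged. We claim that
\begin{equation}\label{eq:claim}
r_s(x_1)=r_s(x_2)\quad\text{a.s., for almost every }s>0\,.
\end{equation}

Suppose first that $N$ has a divisor $d$ with $1<d<N$. Take $n=2$ and $\bn=(d,\dots,d,0,\dots,0)$. By symmetry and \eqref{eq:average}, $m_{11}=m_{22}=m_{12}$. Hence
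\[
0=m_{11}+m_{22}-2m_{12}=\E\Big(W\int_0^\infty s\,\Pi_s\,\big(r_s(x_1)-r_s(x_2)\big)^2ds\Big)\,,
\]
which proves \eqref{eq:claim}.

Suppose now that $N\geq5$. Take $n=3$ and $\bn=(N-2,1,1,0,\dots,0)$. The possible lists of parents are $111$, $112$, $113$ and $123$, and $m_{112}=m_{113}$. By \eqref{eq:average}, the four values coincide. Hence
\begin{align*}
0&=m_{111}-m_{112}-m_{113}+m_{123}\\
&=\E\Big(W\int_0^\infty\frac{s^2}2\,\Pi_s\,r_s(x_1)\big(r_s(x_1)-r_s(x_2)\big)\big(r_s(x_1)-r_s(x_3)\big)\,ds\Big)\,.
\end{align*}
Given $\F_{t+1}$, the $x_k$ are i.i.d.\ with some law $\Phi$. (If $t=T$, then $\F_{t+1}$ is trivial and $\Phi=\mu$.) By \eqref{eq:gamma},
\[
W=\int_0^\infty\frac{z^{N-1}}{(N-1)!}\prod_kg_t(x_k)^{\nu^{(k)}}e^{-zg_t(x_k)}\,dz\,.
\]
For fixed $s$ and $z$, the variables $x_2$ and $x_3$ are now integrated separately, against the same finite measure $\rho(dy)=g_t(y)e^{-zg_t(y)}\varphi_s(y)\,\Phi(dy)$. The function $r_s$ is $\rho$-integrable because $r_s\varphi_s\leq1/s$. These two integrations give the factor
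\[
\Big(\int\big(r_s(x_1)-r_s(y)\big)\,\rho(dy)\Big)^2,
\]
and all the remaining factors are positive. So, for almost every $(s,z)$, $r_s(x_1)$ is a.s.\ equal to the $\F_{t+1}$-measurable variable $\rho(r_s)/\rho(1)$. The same holds for $x_2$, which has the same conditional law. This proves \eqref{eq:claim} for every $N\geq4$.

Since $\log\varphi_s(x)=-\int_0^sr_u(x)\,du$, the laws $\Lambda_t(x_1)$ and $\Lambda_t(x_2)$ have a.s.\ the same Laplace transform, so they are a.s.\ equal. By \eqref{eq:ac} and Fubini's theorem, $\Lambda_t$ is $\mu_t$-a.e.\ constant. This completes the induction.
\end{proof}

\begin{cor}\label{cor:sharp}
\begin{enumerate}
\item[(a)] If $N\geq4$ and \eqref{eq:formula} holds for all $n,t,\xi,\eta$, then $\bn_1,\dots,\bn_T$ are independent, as assumed in \cite{M}.
\item[(b)] In the model of \cite{R}, the formula fails for all $\alpha\in(0,1)$, all $p_a\neq p_b$ and all $N\geq3$.
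\item[(c)] For $N\in\{2,3\}$, the formula can hold for all $n,t,\xi,\eta$ although fitness is inherited. For every prime $N$, it can hold for $n=2$ although fitness is inherited.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows from Theorem \ref{th:iff} and \eqref{eq:indep}. Theorem \ref{th:iff} also gives (b) for $N\geq4$. For $N=3$ and $(A,B)=(p_a,p_b)$, Equation \eqref{eq:three} reads $A(A+2B)=B(2A+B)$, which forces $A=B$. In (c), the formula is trivial for $N=2$, the case $N=3$ is in Section \ref{sec:three}, and primes $N\geq5$ are treated in Lemma \ref{lem:prime}.
\end{proof}

One might hope to correct the formula by using the counts of the other generations. The next theorem excludes this. For $T=n=2$, let
\[
\pi_N=\p\big(|G_2|=1\;\big|\;|G_1|=2,\bn_1,\bn_2\big)\,,
\]
with $\pi_N=0$ when $\bn_1$ makes $|G_1|=2$ impossible.

\begin{thm}\label{th:none}
For every $B>1$, there are two models with two states and $T=2$, not depending on $N$, such that no sequence of functions $F_N$ satisfies
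\[
\p\big(\pi_N/B\leq F_N(\bn_1,\bn_2)\leq B\pi_N\big)\underset{N\to\infty}{\longrightarrow}1
\]
in both models.
\end{thm}

\begin{proof}
In both models, let $E=\{a,b\}$, $g_2\equiv1$, $g_1(a)=\gamma$, $g_1(b)=1$ and $\mu(\{a\})=\alpha=1/(1+\gamma)$. Choose $\gamma$ so large that
\[
\kappa:=\frac{\mu(g_1^2)}{\mu(g_1)^2}=\frac{(1+\gamma)^2}{4\gamma}>2B^2.
\]
Under $\p_0$ we take $K_t(x,\cdot)=\mu$, and under $\p_1$ we take $K_t(x,\cdot)=\delta_x$. In both cases $\bn_2$ has its neutral law, so $Nc(\bn_2)$ has mean $1$ and variance $2/N$. By Theorem \ref{th:iff}(ii), $N\pi_N\to1$ in $\p_0$-probability.

Let $M_x$ be the number of particles of generation $1$ at $x$. Under $\p_1$, condition on the counts and on the positions in generations $1$ and $2$. Then $\ba_1$ and $\ba_2$ are independent, $\ba_1$ is uniform given $\bn_1$, and $\ba_2$ is uniform among the vectors with counts $\bn_2$ that preserve positions. So the conditional probability of $\{|G_1|=2,|G_2|=1\}$ is
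\[
J=\sum_{x:\,M_x\geq2}\Big(\frac1{(N)_2}\sum_{i\neq j:\,X_1^{(i)}=X_1^{(j)}=x}\nu_1^{(i)}\nu_1^{(j)}\Big)\Big(\frac1{(M_x)_2}\sum_{k:\,X_2^{(k)}=x}(\nu_2^{(k)})_2\Big)\,.
\]
The counts have bounded moments of every order, and $\bn_2$ is independent of the $X_2^{(k)}$. By Chebyshev's inequality, $M_x/N\to\mu(\{x\})$, the first factor tends to $(\mu(\{x\})g_1(x)/\mu(g_1))^2$, and $N$ times the second factor tends to $1/\mu(\{x\})$, all in probability. Thus $NJ\to\kappa$, and
\begin{equation}\label{eq:kappa}
N\pi_N\geq\E_1\big(\min(NJ,\kappa)\mid\bn_1,\bn_2\big)\longrightarrow\kappa\quad\text{in $\p_1$-probability.}
\end{equation}

Next we compare the two laws of the counts. Given $(\bn_2,M_a)$, the set of labels of generation $1$ at $a$ is uniform, so $\bn_1$ has the same conditional law in both models. Fix $\lambda>0$. Under $\p_0$, $M_a$ is binomial and independent of $\bn_2$. By Stirling's formula, for large $N$,
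\[
\p_0(M_a=m\mid\bn_2)\geq c_\lambda/\sqrt N\quad\text{whenever }|m-\alpha N|\leq\lambda\sqrt N\,,
\]
where $c_\lambda>0$. Under $\p_1$, the variable $M_a=\sum_k\nu_2^{(k)}\1\{X_2^{(k)}=a\}$ has mean $\alpha N$ and variance $\alpha(1-\alpha)(2N-1)\leq N$. The fraction of the $\nu_2^{(k)}$ equal to $1$ tends to $e^{-1}>1/3$ in probability. When this fraction exceeds $1/3$, $M_a$ contains, given $\bn_2$, an independent binomial summand with at least $N/3$ trials. Then $\p_1(M_a=m\mid\bn_2)\leq C/\sqrt N$ for all $m$. Consequently, for any events $\Omega_N\in\sigma(\bn_1,\bn_2)$,
\[
\p_1(\Omega_N)\leq\frac C{c_\lambda}\,\p_0(\Omega_N)+\frac1{\lambda^2}+o(1)\,.
\]
So $\p_0(\Omega_N)\to0$ implies $\p_1(\Omega_N)\to0$.

If $F_N$ has the stated property under $\p_0$, then $\p_0(NF_N>2B)\to0$, and therefore $\p_1(NF_N>2B)\to0$. If it also has the property under $\p_1$, then $\p_1(N\pi_N\leq2B^2)\to1$. This contradicts \eqref{eq:kappa}.
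\end{proof}

Our last theorem concerns long horizons. In a count-neutral sequence, $(N/T)\sum_tc(\bn_t)\to1$ in probability. So, for $T=o(N)$, the coalescence probability $1-\prod_t(1-c(\bn_t))$ predicted by the formula is equivalent to $T/N$.

\begin{thm}\label{th:cubic}
Let $T=T_N\to\infty$.
\begin{enumerate}
\item[(a)] For every count-neutral sequence of models, $NH/T^3\to0$ in probability.
\item[(b)] There is a count-neutral sequence with $\p(H=1)\to1$ if and only if $T/N^{1/3}\to\infty$.
\item[(c)] Suppose that $T\geq2\log_2N$, $h_N\in(0,1]$ and $Nh_N/T^3\to0$. Then there is a count-neutral sequence with $\liminf_N\p(H\geq h_N)>0$.
\end{enumerate}
In (b) and (c), the models can be chosen with two states and potentials in $[1,2]$.
\end{thm}

\begin{proof}
All the lemmas used here remain valid when $N$ runs through a subsequence.

(a) The claim is trivial along subsequences where $T^3/N\to\infty$, so we may assume that $T=O(N^{1/3})$. Let
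\begin{equation}\label{eq:v}
v_t=N\sum_i(w_t^{(i)})^2-1=N\sum_i\big(w_t^{(i)}-1/N\big)^2.
\end{equation}
By Lemma \ref{lem:detect}, $\sqrt{N/T}\sum_tv_t\to0$ in probability. Fix $\varepsilon>0$ and put $U=(\varepsilon T^3/N)^{1/4}$. By the Cauchy--Schwarz inequality, $\sum_t\sqrt{v_t}\leq(T\sum_tv_t)^{1/2}\leq2U$ with probability tending to $1$. Lemma \ref{lem:speed} and Markov's inequality give, for $x>0$,
\[
\p(NH/T^3>x)\leq\frac{e^3}x\Big(\varepsilon+\frac{T+1}{T^3}\Big)+o(1)\,.
\]
Let $N\to\infty$ and then $\varepsilon\to0$.

(b) If $T=O(N^{1/3})$ along a subsequence, then $H\to0$ in probability along it, by (a). Conversely, let $T/N^{1/3}\to\infty$. Choose integers $L\leq N^{2/5}$ with $L/N^{1/3}\to\infty$ and $T/L\to\infty$, and put $\sigma=7/L$. Both parts of Lemma \ref{lem:sweep} apply. They give a model of horizon $L$ whose counts are at total variation distance $d_N\to0$ from neutral counts, and in which $\p(H=1)\geq1/8$ for large $N$.

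Choose integers $r\to\infty$ with $rL\leq T$ and $rd_N\to0$. Run $r$ copies of this model in succession, replacing the last kernel of each copy by $K(x,\cdot)=\mu$, and finish with $T-rL$ neutral generations. The parent vectors of the different copies are independent. So the counts are at distance at most $rd_N$ from neutral counts. Complete coalescence within one copy implies $H=1$, hence $\p(H=1)\geq1-(7/8)^r$.

(c) Put $\theta_N=Nh_N/T^3$. Along the integers $N$ for which $h_N\geq\sqrt{\theta_N}$ or $T>N^{2/5}$, we have $T^3/N\to\infty$, and (b) applies. We may therefore assume that $h_N\to0$ and $T\leq N^{2/5}$. Take $L=T$ and $\sigma=\varepsilon_N(NT)^{-1/4}$, where $\varepsilon_N\to0$ so slowly that $\varepsilon_N^4/\theta_N\to\infty$ and $N\sigma^2\to\infty$. By Lemma \ref{lem:sweep}, for large $N$ and with probability at least $1/8$,
\[
H\geq c_0\min(1,\varepsilon_N^4T^3/N)\geq h_N\,.\qedhere
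\]
\end{proof}

\begin{cor}
Suppose that $T/N^{1/3}\to\infty$ and $T=o(N)$. Let $n=2$ and $\varepsilon<1/2$. No sequence of functions of $(\bn_1,\dots,\bn_T)$ is within $\varepsilon$ of $\p(|G_T|=1\mid\bn_1,\dots,\bn_T)$, with probability tending to $1$, for all sequences of two-state models with potentials in $[1,2]$.
\end{cor}

\begin{proof}
This conditional probability tends to $0$ in probability in the neutral model, and to $1$ in the models of Theorem \ref{th:cubic}(b). The total variation distance between the two laws of the counts tends to $0$.
\end{proof}

\section{Appendix}\label{sec:app}

\subsection{Technical probability lemmas}

Recall the definition \eqref{eq:v} of $v_t$.

\begin{lem}\label{lem:speed}
For every model, every $N\geq2$ and every $U>0$,
\[
\E\Big(H\,;\,\sum_{t=1}^T\sqrt{v_t}\leq2U\Big)\leq e^3\Big(U^4+\frac{T+1}N\Big)\,.
\]
\end{lem}

\begin{proof}
Let $P_t(i)$ be the fraction of generation $t$ that descends from particle $i$ of generation $T$, and let $Q_t(i)$ be the total weight of these descendants. Put $z_t=\|P_t\|_2^2$. Then $z_T=1/N$ and $H\leq z_0$. The Cauchy--Schwarz inequality within each family gives
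\[
\|Q_t-P_t\|_2^2\leq v_t\max_iP_t(i)\leq v_tz_t^{1/2}.
\]
Hence $\|Q_t\|_2\leq z_t^{1/2}+z_t^{1/4}\sqrt{v_t}\leq(z_t^{1/4}+\lambda_tU)^2$, where $\lambda_t=\sqrt{v_t}/(2U)$. Given $\F_t$, the vector $NP_{t-1}$ is multinomial with probabilities $Q_t$. Using the convexity of $x\mapsto x^4$, we get
\[
\E(z_{t-1}\mid\F_t)\leq(z_t^{1/4}+\lambda_tU)^4+\frac1N\leq(1+\lambda_t)^3(z_t+\lambda_tU^4)+\frac1N\,.
\]
Put $S_t=\sum_{s>t}\lambda_s$. Since $S_{t-1}$ is $\F_t$-measurable,
\[
\E(e^{-3S_{t-1}}z_{t-1};S_{t-1}\leq1)\leq\E(e^{-3S_t}z_t;S_t\leq1)+U^4\,\E(\lambda_t;S_{t-1}\leq1)+\frac1N\,.
\]
We sum over $t$ and use $\sum_t\lambda_t\1\{S_{t-1}\leq1\}\leq1$. This gives $e^{-3}\E(z_0;S_0\leq1)\leq U^4+(T+1)/N$.
\end{proof}

\begin{lem}\label{lem:detect}
If $T\to\infty$, $T=O(N^{1/3})$ and the sequence of models is count-neutral, then $\sqrt{N/T}\sum_tv_t\to0$ in probability.
\end{lem}

\begin{proof}
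Put $Y_t=\sqrt{N/T}\,(Nc(\bn_t)-1)$ and $d_t=\sqrt{N/T}\,v_t$. Given $\F_t$, $c(\bn_t)$ is the average of $\1\{a_t^{(i)}=a_t^{(j)}\}$ over the pairs $i<j$. So $\E(Y_t\mid\F_t)=d_t$, and the conditional variance of $c(\bn_t)$ is $(2(N-2)\zeta_1+\zeta_2)/\binom N2$. Here $\zeta_2\leq(1+v_t)/N$ is the variance of one indicator, and $\zeta_1$ is the covariance of two indicators with one common index. As $\max_iw_t^{(i)}\leq1/N+\sqrt{v_t/N}$, we have
\[
\zeta_1\leq\sum_iw_t^{(i)}\big(w_t^{(i)}-1/N\big)^2\leq\frac{v_t}{N^2}+\Big(\frac{v_t}N\Big)^{3/2}.
\]
Since $\sqrt N\,v_t^{3/2}=(T^3/N)^{1/4}d_t^{3/2}$, there is a constant $C$ such that
\begin{equation}\label{eq:var}
\Var(Y_t\mid\F_t)\leq\frac4T\big(1+2v_t+\sqrt N\,v_t^{3/2}\big)\leq\frac{C(1+d_t^2)}T\,.
\end{equation}

Fix $A\geq4$ and put $\bar Y_t=\max(-A,\min(A,Y_t))$. We claim that, for large $N$,
\begin{equation}\label{eq:drift}
\E(\bar Y_t\mid\F_t)\geq\frac12\min(d_t,1)-\frac C{AT}\,.
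\end{equation}
If $d_t\leq A/2$, then $\bar Y_t\geq Y_t-(Y_t-d_t)^2/(2A)$. By \eqref{eq:var}, the conditional mean is at least $d_t-C/(2AT)-Cd_t/(4T)$. If $d_t>A/2$, Chebyshev's inequality gives $\p(Y_t<1\mid\F_t)\leq5C/T$, so the conditional mean is at least $1-5C(1+A)/T$. Both bounds imply \eqref{eq:drift} when $T$ is large.

Add up $\bar Y_T,\bar Y_{T-1},\dots,\bar Y_1$ in this order, and stop if a partial sum reaches $A$ in absolute value. Let $S$ be the final sum and $\Omega$ the event that we stop. Both depend only on the counts, and $|S|\leq2A$.

In the neutral model the $Y_t$ are i.i.d., centred, with variance $2/T$. There $|\E\bar Y_t|\leq2/(AT)$, so $\E S\leq2/A$ by Wald's identity. Moreover, $\Omega$ cannot occur if all partial sums of the $Y_t$ lie in $(-A/2,A/2)$, so $\p(\Omega)\leq8/A^2$ by Kolmogorov's inequality. By count-neutrality, these two bounds hold in our models up to $o(1)$. Summing \eqref{eq:drift} up to the stopping time, we obtain
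\[
\E\Big(\sum_t\min(d_t,1)\,;\,\Omega^c\Big)\leq\frac{4+2C}A+o(1)\,,\qquad\p(\Omega)\leq\frac8{A^2}+o(1)\,.
\]
As $A$ is arbitrary, $\sum_t\min(d_t,1)\to0$ in probability, and hence $\sum_td_t\to0$ in probability.
\end{proof}

\begin{lem}\label{lem:info}
Let $E=\{a,b\}$, $g_t(b)=1$ and $g_t(a)\in[1,2]$. Let $p_t$ be the fraction of generation $t$ at $a$, and set
\[
I_t=N\,(g_t(a)-1)^4\min(p_t,1-p_t)^2.
\]
If $\sum_tI_t\to0$ in probability, then the sequence of models is count-neutral.
\end{lem}

\begin{proof}
Consider first one generation, in which the set $A$ of labels at $a$ is uniform among the subsets of $[N]$ of size $Np$. The weights are $(1+e_i)/N$, where
\[
e_i=d\,(\1_A(i)-p)\,,\qquad d=\frac{g_t(a)-1}{1+(g_t(a)-1)p}\leq g_t(a)-1\leq1\,.
\]
With respect to the uniform law on $[N]^N$, the parent vector has the density $\E\prod_j(1+e_{a^{(j)}})$, the expectation being over $A$. If $(A',e')$ is an independent copy of $(A,e)$, the second moment of this density is
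\[
\E\Big(1+\frac1N\sum_ie_ie_i'\Big)^N\leq\E\exp\big(d^2(|A\cap A'|-Np^2)\big)\,.
\]
By \cite[Theorem 4]{H}, the mean of a continuous convex function of a sum sampled without replacement is at most its mean under sampling with replacement. So we may replace $|A\cap A'|$ by a binomial variable with parameters $(Np,p)$. This gives the bound
\[
\exp\big(Np^2(e^{d^2}-1-d^2)\big)\leq\exp(Np^2d^4)\,.
\]
Passing to complements gives the same bound with $1-p$ in place of $p$. By Jensen's inequality, a relative entropy is at most the logarithm of the second moment of the density. So the relative entropy of the counts with respect to their neutral law is at most $Nd^4\min(p,1-p)^2$.

Now fix $\varepsilon>0$. Modify the particle system by using uniform weights at every time $t$ such that $\sum_{s\geq t}I_s>\varepsilon$. The two systems can be coupled so that they agree on $\{\sum_tI_t\leq\varepsilon\}$. In the modified system, condition on $(p_s)_{s\geq t}$ and $(\bn_s)_{s>t}$. By exchangeability, the set of labels of generation $t$ at $a$ is uniform. So the conditional law of $\bn_t$ has relative entropy at most $I_t\1\{\sum_{s\geq t}I_s\leq\varepsilon\}$, and these bounds add up to at most $\varepsilon$. By convexity and the chain rule, the law of all the modified counts has relative entropy at most $\varepsilon$ with respect to the neutral law. By Pinsker's inequality, the total variation distance for the original counts is at most $\p(\sum_tI_t>\varepsilon)+\sqrt{\varepsilon/2}$.
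\end{proof}

\subsection{A selective sweep that the counts do not reveal}

\subsubsection{Description of the model}

Let $L=L_N$ be an integer and let $\sigma=\sigma_N>0$. Define
\[
y_0=-\log N\,,\qquad\delta_s=\min\big(\log2,\,\sigma e^{|y_s|/2}\big)\,,\qquad y_{s+1}=y_s+\delta_s\,,\qquad\Gamma_s=Ne^{y_s}.
\]
The model has horizon $L$, state space $\{a,b\}$, initial law $\mu(\{a\})=1/N$, and children keep the position of their parent. In this subsection we use the forward time $s=L-t$. At time $s$ the potential is $e^{\delta_s}$ at $a$ and $1$ at $b$. Let $Z_s$ be the number of particles at $a$. Given the past, $Z_{s+1}$ is binomial with parameters $N$ and
\[
\rho_s=\frac{e^{\delta_s}Z_s}{e^{\delta_s}Z_s+N-Z_s}\,.
\]

\subsubsection{Analysis of the model}

\begin{lem}\label{lem:sweep}
Suppose that $2\log_2N\leq L\leq N^{2/5}$ for large $N$, that $N\sigma^2\to\infty$, and that $NL\sigma^4\to0$. Then this sequence of models is count-neutral. Moreover, there is $c_0>0$ such that, for large $N$,
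\begin{enumerate}
\item[(a)] $\p\big(H\geq c_0\min(1,\sigma^4L^4)\big)\geq1/8$;
\item[(b)] if $L\geq3\log_2N+6/\sigma$, then $\p(H=1)\geq1/8$.
\end{enumerate}
\end{lem}

\begin{proof}
Throughout the proof, $N$ is large.

\emph{Step 1: the deterministic path.} Call step $s$ \emph{slow} if $\delta_s<\log2$, and let $s_1$ be the first slow step. We have $\Gamma_s=2^s$ for $s\leq s_1$. Since $\sigma\to0$, we have $s_1\leq\log_2N$. Also $e^{y_{s_1}/2}>\sigma$, so $2^{s_1}>N\sigma^2$ and $s_1\to\infty$. From $s_1$ on, every step with $y_s<0$ is slow and increases $e^{y/2}$ by at least $e^{y_s/2}\delta_s/2=\sigma/2$. Therefore
\[
\Gamma_{s_1+j}\geq N\min\big(1,\sigma^2(1+j/2)^2\big)\qquad(j\geq0)\,.
\]
It follows that $\Gamma_L\geq N\min(1,\sigma^2L^2/16)$ and that, for each fixed integer $u$,
\begin{equation}\label{eq:sum}
\sum_{s=u}^L\frac{2^u}{\Gamma_s}\leq2+2^u\Big(\frac4{N\sigma^2}+\frac{L+1}N\Big)\leq3\,.
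\end{equation}
There are at most $2/\sigma$ slow steps with $y_s<0$. A slow step with $y_s\geq0$ decreases $e^{-y/2}$ by at least $e^{-y_s/2}\delta_s/4=\sigma/4$, so there are at most $4/\sigma$ such steps. Every other step doubles $\Gamma$. Under the assumption of (b), we thus have $\Gamma_L\geq N^3$.

\emph{Step 2: the particles follow the path.} Fix $A\geq2$. The process $Z_s/\Gamma_s$ is a nonnegative supermartingale with initial mean $1$, so
\begin{equation}\label{eq:upper}
\p(Z_s\leq A\Gamma_s\text{ for all }s\leq L)\geq1-1/A\,.
\end{equation}
For the opposite bound, put $V_s=(N-Z_s)/(Z_s+1)$. If $Z$ is binomial with parameters $N$ and $\rho>0$, the identity $\binom Nk\frac{N-k}{k+1}=\binom N{k+1}$ gives $\E\frac{N-Z}{Z+1}\leq\frac{1-\rho}\rho$. So, on $\{Z_s\geq1\}$,
\begin{equation}\label{eq:V}
\E(\Gamma_{s+1}V_{s+1}\mid Z_0,\dots,Z_s)\leq\Gamma_sV_s\,(1+1/Z_s)\,.
\end{equation}

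Fix $u$ and condition on $Z_u=z\geq2A$. Then $\Gamma_uV_u\leq2^uN/z$. Let $\tau$ be the first $s\geq u$ with $\Gamma_sV_s>A2^uN/z$. For $u\leq s<\tau$,
\[
\frac1{Z_s+1}=\frac{1+V_s}{N+1}\leq\frac1N+\frac{2^u}{2\Gamma_s}<1\,.
\]
So $Z_s\geq1$ and $1/Z_s\leq2/N+2^u/\Gamma_s$. By \eqref{eq:sum}, these deterministic bounds have sum at most $4$. By \eqref{eq:V}, the conditional mean of $\Gamma_{\tau\wedge L}V_{\tau\wedge L}$ is at most $e^42^uN/z$. Markov's inequality then gives $\p(\tau\leq L\mid Z_u=z)\leq e^4/A$. Define
\[
\Omega=\{V_s\leq2^uN/\Gamma_s\text{ for all }s\leq L\}\,.
\]
The inequalities with $s<u$ hold automatically, so $\p(Z_u\geq2A,\Omega^c)\leq e^4/A$.

As $N\to\infty$, $(Z_0,\dots,Z_u)$ converges in law to the first generations of a Galton--Watson process $Z^*$ with Poisson$(1)$ initial size and Poisson$(2)$ offspring. This process a.s.\ dies out or tends to infinity. We can therefore choose $u=u(A)$ with $\p(0<Z_u^*<2A)<1/A$, and then
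\begin{equation}\label{eq:lower}
\p(Z_u>0,\Omega^c)\leq(e^4+1)/A\,.
\end{equation}

\emph{Step 3: count-neutrality.} Work on the event in \eqref{eq:upper}, where $Z_s/N\leq Ae^{y_s}$. If $Z_u=0$, the sum in Lemma \ref{lem:info} is at most $u(A2^u)^2/N$. On $\Omega$, we have $1-Z_s/N\leq V_s\leq2^ue^{-y_s}$, so
\[
\min(Z_s/N,1-Z_s/N)\leq\max(A,2^u)\,e^{-|y_s|}.
\]
Since $(e^{\delta_s}-1)^4\leq16\delta_s^4\leq16\sigma^4e^{2|y_s|}$, the sum is then at most $16\max(A,2^u)^2NL\sigma^4$. Both bounds tend to $0$. By \eqref{eq:upper} and \eqref{eq:lower}, one of them applies with probability at least $1-(e^4+2)/A$. As $A$ is arbitrary, Lemma \ref{lem:info} gives count-neutrality.

\emph{Step 4: a single founder.} A Poisson$(2)$ Galton--Watson process started from one individual survives with probability greater than $3/4$. So $\p(Z_0=1,Z_u>0)\geq3/(4e)>1/4$. Take $A=8(e^4+1)$. By \eqref{eq:lower}, the event $\{Z_0=1\}\cap\Omega$ has probability at least $1/8$. On this event, the $Z_L$ final particles at $a$ have a common ancestor, and
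\[
Z_L+1=\frac{N+1}{1+V_L}\geq2^{-u-1}\min(N,\Gamma_L)\geq2^{-u-5}N\min(1,\sigma^2L^2)\,.
\]
The right-hand side tends to infinity, and $H\geq(Z_L)_2/(N)_2$. This proves (a). Under the assumption of (b), we have $V_L\leq2^u/N^2<1/N$ on $\Omega$, which forces $Z_L=N$.
\end{proof}

\subsection{Prime population sizes}

\begin{lem}\label{lem:prime}
For every prime $N\geq5$, there is a model with finite state space, $T=2$ and inherited fitness in which \eqref{eq:formula} holds for $n=2$.
\end{lem}

\begin{proof}
Let $E$ be finite, let $\mu$ have full support and let $g>0$. For $f\in\R^E$ close to $0$, take $K_t(x,\cdot)=\delta_x$, $g_2=g$ and $g_1=1+f$. Fitness is inherited if and only if $f$ is not constant. Write $x_k=X_2^{(k)}$ and $W_{\bn}=\prod_k(w_2^{(k)})^{\nu^{(k)}}$. Let $\ba$ have counts $\bn$, and put $u_i=1+f(x_{a^{(i)}})$. The formula for $n=t=2$ holds at $\bn$ if and only if
\[
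\mathcal D_{\bn}(f):=\E\Big(W_{\bn}\,\frac{\sum_{i\neq j}(\1\{a^{(i)}=a^{(j)}\}-c(\bn))\,u_iu_j}{(\sum_iu_i)^2}\Big)=0\,.
\]
This quantity depends on $\bn$ only through the underlying integer partition of $N$, and it vanishes for the partitions $(N)$ and $(1,\dots,1)$. The $d\geq2$ other partitions define a smooth map $\mathcal D$ with values in $\R^d$ and $\mathcal D(0)=0$. Its differential at $0$ is $2N^{-2}\ell$, where
\[
\ell_{\bn}(f)=\E\Big(W_{\bn}\sum_k\beta_k(\bn)f(x_k)\Big)\,,\qquad\beta_k(\bn)=\nu^{(k)}\big(\nu^{(k)}-1-(N-1)c(\bn)\big)\,.
\]
We have $\sum_k\beta_k(\bn)=0$. If all the $\beta_k(\bn)$ vanish, then the nonzero entries of $\bn$ are equal. Since $N$ is prime, this happens for none of the $d$ partitions.

We first show that the vectors $\ell(f)$ span $\R^d$ as $(E,\mu,g,f)$ varies. Suppose that they all satisfy a linear relation. Spread each of its coefficients evenly over the count vectors with the given partition, obtaining numbers $\lambda_{\bn}$. The function $\sum_{\bn}\lambda_{\bn}W_{\bn}\sum_k\beta_k(\bn)f(x_k)$ is symmetric in $x_1,\dots,x_N$ and has integral zero against every $\mu^{\otimes N}$. This integral is a homogeneous polynomial in the masses of $\mu$, so the function vanishes identically. Taking $E=[N]$, $x_k=k$ and $f=\1_{\{1\}}$, we get
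\[
\sum_{\bn}\lambda_{\bn}\,\beta_1(\bn)\prod_kg(k)^{\nu^{(k)}}=0\quad\text{for all }g>0\,.
\]
Thus $\lambda_{\bn}\beta_1(\bn)=0$ for every $\bn$. Permuting the entries of $\bn$ gives $\lambda=0$.

Choose data $(E_j,\mu^j,g^j,f^j)$, $1\leq j\leq d$, whose vectors $\ell^j$ form a basis of $\R^d$. Each $E_j$ has at least two points, because $\ell$ vanishes on constants. Let $E$ be the disjoint union of the $E_j$. Let $\mu=M^{-1}\sum_j\theta^j\mu^j$ with $M=\sum_j\theta^j$, and let $g=R^jg^j$ on $E_j$, where $\theta^j$ and $R^j$ are powers of two large numbers. Extend each $f^j$ by zero.

The $k$-th term of $\ell_{\bn}(f^j)$ vanishes unless $x_k\in E_j$ and $\nu^{(k)}\geq1$. So the configurations that meet some $E_i$ with $i>j$ contribute $O(1/R)$, for fixed $\theta$. Among the other configurations, those not contained in $E_j$ have probability $M^{-N}O(\theta^{jN-1})$. Hence $M^N\theta^{-jN}\ell(f^j)$ is arbitrarily close to $\ell^j$ if we take first $\theta$ and then $R$ large. For such a choice, $\ell:\R^E\to\R^d$ is onto.

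By the implicit function theorem, the zero set of $\mathcal D$ near $0$ is a manifold of dimension $|E|-d\geq d\geq2$. It is therefore not contained in the line of constant functions.
\end{proof}

\end{document}
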